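# The Price of Annealing in On-line Learning: A Sharp Local Law for Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line learner must anneal its learning rate to match batch learning in a stationary environment, and must keep the rate large to follow a change. We determine how far these aims are compatible for a well-specified regular model with $m$ parameters, whose optimal parameter follows a non-random path in a small neighborhood. Among learners that are efficient when nothing changes, the best error at age $t$ is the larger of two explicit quantities. One is the error of weighted batch learning that is told a bound on the drift. The other is the largest change that can hide below a threshold governed by $(\log t)/m$.

The lower bound holds for every drift bound. One on-line rule, which stores $O(\log t)$ vectors and knows nothing about the drift, attains it within a factor $1+\varepsilon$ for sudden changes and Hölder drift, and within a constant factor in general. Both bounds need a small error, and either many parameters or an age far above the time scale of the change. For large $m$ there is a phase transition. With $s$ examples since a change, a learner can match batch learning on those examples up to age $s(e/2)^{m/2}$, and cannot do so at exponentially larger ages.

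## 1 Batch Learning and On-line Learning in a Changing Environment

Consider a learning system with parameter $\theta\in\mathbb R^m$ and loss $d(z;\theta)=-\log p(z;\theta)$, where $z$ is an example. The examples $z_1,z_2,\dots$ are independent, and $z_t$ has density $p(\cdot\,;\theta^*_t)$. The path $\theta^*_1,\theta^*_2,\dots$ is unknown and non-random. A learner computes an estimator $\hat\theta_t$ of $\theta^*_t$ from $z_1,\dots,z_t$.

We work near a reference point, which we take as the origin, in coordinates where the Fisher information at that point is the identity. The Newton step from the origin on one example is $y(z)=-\nabla d(z;0)$. We parametrize the model by the mean of $y$, and impose the following condition, with constants $\zeta\ge0$ and $b\ge1$. Here $|\cdot|$ is the Euclidean norm.

**Condition R.** The path stays in $\Theta=\{|\theta|\le1/b\}$. The densities are positive and smooth in $\theta$, and for every $\theta\in\Theta$:

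- $E_\theta y=\theta$ and $\mathrm{Cov}_\theta(y)\succeq(1-\zeta)I$.
- $\log E_\theta e^{u^T(y-\theta)}\le(1+\zeta)|u|^2/2$ for $|u|\le1/b$.
- The Fisher information is at most $(1+\zeta)I$.
- Under $\theta$, the variable $\log\{p(z;\theta)/p(z;0)\}$ has mean at most $(1+\zeta)|\theta|^2/2$ and variance at most $2|\theta|^2$.

This is a quantitative form of the usual quadratic approximation. The model $z\sim N(\theta,I)$ satisfies it with $\zeta=0$ and $b=1$.

Another example is linear regression, $z=(x,\,x^T\theta+n)$ with standard normal $x$ and $n$. Here $u^Ty$ is a product of two jointly normal variables, with variance at most $(1+2|\theta|^2)|u|^2$. Expanding its cumulant generating function gives Condition R with $b=O(1/\zeta)$, uniformly in $m$.

For parameter vectors we write $\langle u,v\rangle=u^Tv/m$ and $\|u\|^2=|u|^2/m$. The *error* of a learner is $E\|\hat\theta_t-\theta^*_t\|^2$. In the quadratic approximation, $m/2$ times the error is the excess generalization error. The error of batch learning in a stationary environment is $1/t$, up to a factor $1\pm\zeta$.

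With $y_t=y(z_t)$, the on-line rule preconditioned by the inverse Hessian takes the linearized form

$$\hat\theta_t=\hat\theta_{t-1}-\eta_t(\hat\theta_{t-1}-y_t),\qquad \eta_1=1,\quad 0\le\eta_t\le1. \tag{1}$$

Its output is a weighted average $Y(k)=\sum_{i=0}^{t-1}k_iy_{t-i}$, where $k_i\ge0$ and $\sum k_i=1$. We call such a $k$ a *kernel*. Every kernel arises from some schedule, and $\eta_t=1/t$ gives the uniform one.

To describe change, we fix $t$ and an *envelope*

$$0=\Delta_0\le\Delta_1\le\dots\le\Delta_{t-1}\le\infty .$$

Let $\mathcal P(\Delta)$ be the set of paths in $\Theta$ with $\|\theta^*_{t-i}-\theta^*_t\|\le\Delta_i$ for all $i$. The bias of $Y(k)$ on this set is at most $\Delta(k)=\sum k_i\Delta_i$, where $0\cdot\infty=0$. A batch learner that is told $\Delta$ can therefore reach the error

$$B=\min_k\{\Delta(k)^2+|k|^2\}, \tag{2}$$

up to a factor $1+\zeta$. For large $m$ and small $b^2mB$ no estimator does appreciably better (Appendix A.3).

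Murata [15] showed that on-line learning with the best annealing is asymptotically as effective as batch learning, and pointed out that an annealed learner follows changes poorly. Following Amari [1] and Sompolinsky, Barkai and Seung [19], he studied rules that learn the rate, so that one learner could both anneal and react (see also [16]). His analysis of these rules concerns averaged dynamics. It leaves a basic question: **how well can any learner react to change, if it must also anneal?**

Later work gives bounds up to constant or logarithmic factors. Cutler, Drusvyatskiy and Harchaoui [6] analyze stochastic gradient descent with a rate tuned to the drift. Mazzetto and Upfal [14] and Huang and Wang [11] select a window adaptively. Baby and Wang [2] and Gafni, Iyengar and Zeevi [8] study cumulative error.

The closest sharp results come from nonparametric estimation of one real value. There, adaptation costs a logarithmic factor (Lepski [12], Brown and Low [3]), and exact constants were found by Lepski and Spokoiny [13] and Tsybakov [21]. Estimating many coordinates together can remove the logarithm (Cai [4], Cai and Low [5]).

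We give one formula that covers both regimes and the range between them, where $\log t$ is comparable with $m$. To our knowledge, this formula, the single rule that attains it, and the resulting critical ages are new.

## 2 The Limit Set by Annealing

For $a\ge0$ define

$$H(a)=\min_k\{\Delta(k)+\sqrt a\,|k|\}^2,\qquad \Lambda(a)^2=\max\{B,H(a)\}. \tag{3}$$

Both $B$ and $H$ can be computed from the profile

$$f^\lambda_i=(\lambda-\Delta_i)_+,\qquad W(\lambda)=|f^\lambda|^2 .$$

If $\|u\|=1$, the path $\theta^*_{t-i}=f_i^\lambda u$ obeys the envelope and ends at distance $\lambda$ from the origin. Its energy is $W(\lambda)$. Parts (a) and (b) of the next lemma are a case of the duality between linear estimators and hardest subproblems [7, 18].

**Lemma 1.**

(a) *For $a>0$, $\sqrt{H(a)}$ is the root of $W(\lambda)=a$. The minimum in (3) is attained by a nonincreasing kernel with $k_0\le H(a)/a$.*

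(b) *$B=\sup_\lambda\lambda^2/(1+W(\lambda))$. The minimum in (2) is attained by a nonincreasing kernel with $k_0=B$.*

(c) *$H(a)/a$ is nonincreasing, $B\le H(a)$ for $a\ge1$, and $\max(1,a)/t\le\Lambda(a)^2\le(1+a)B$.*

(d) *$\Delta_i<2\Lambda(a)$ whenever $i<(1+a)/(4\Lambda(a)^2)$.*

Thus $H(a)$ is the largest squared displacement that the environment can make with energy $a$. The energy that it can hide is fixed by the function

$$\psi(a)=\tfrac12\{a-\log(1+a)\}.$$

**Definition 1.** Let $a_*$ be the smallest solution $a\ge0$ of

$$t\,\Lambda(a)^2=e^{m\psi(a)}, \tag{4}$$

and put

$$\boxed{R=\max\{B,\;H(a_*)\}},\qquad \tau_*=\frac{1+a_*}{R},\qquad \nu_*=m(1+a_*). \tag{5}$$

A solution exists by continuity, because $1/t\le\Lambda(a)^2\le1+a$. We call $\tau_*$ the *time scale* of the change. Since $\nu_*\ge m+2\log(tR)$, the number $\nu_*$ is large when there are many parameters, or when $R$ is far above the stationary error.

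Equation (4) has a simple reading. Noise imitates a signal of energy $a$ and unknown direction with probability about $e^{-m\psi(a)}$. Reacting to such a false signal costs an error of order $R$. A learner whose stationary error is $1/t$ can afford this with probability at most about $1/(tR)$. So it must ignore all changes of energy below $a_*$.

**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there is $M$ with the following property. Suppose that Condition R holds and that*

$$\zeta\le1/M,\qquad \nu_*\ge M,\qquad b^2mR\le1/M. \tag{6}$$

*Let $\hat\theta_t$ be any estimator whose error on the constant path $\theta^*\equiv0$ is at most $e^{\nu_*/M}/t$. Then*

$$\sup_{\mathcal P(\Delta)}E\|\hat\theta_t-\theta^*_t\|^2\ge(1-\varepsilon)R .$$

The proof is in Appendix A.3. The estimator may know $\Delta$, be randomized, and store all examples. The factor $e^{\nu_*/M}$ shows that, as $\nu_*\to\infty$, giving up a constant factor of stationary efficiency gains nothing.

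## 3 Adaptive Learning Rule

### 3.1 The Algorithm

The rule first finds the longest usable past by tests in the manner of Lepski [12]. It then refines the weights by an unbiased risk estimate in the manner of Stein [20]. It uses $m$, $b$, the statistic $y$, and design constants $\gamma,\mu,N,q,M_0$ that depend only on the desired accuracy.

At time $t$ let $L=\lfloor\log_2t\rfloor$. For each *level* $0\le l\le L$, cut the times $1,\dots,t$ into consecutive blocks of length $2^l$. Merge an incomplete last block with the preceding one, and call the resulting intervals *cells*. A cell is a union of cells of any lower level.

- Let $p_l$ be the uniform kernel on the most recent cell.
- Let $\mathcal K_l$ be the set of kernels that are supported on the $N$ most recent cells, are constant on each cell, and have cell masses proportional to integers in $\{0,\dots,N^2\}$.
- Define $\alpha_l>0$ and $c_l=1+\alpha_l$ by

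$$m\psi(\alpha_l)=(1+\gamma)\log(t/2^l)+\gamma m+M_0. \tag{7}$$

Let $l_0$ be the smallest level with $2^l\ge8b^2mc_l$. If there is none, the output is $Y(p_L)$.

**Definition 2.**

1. A level $j$ *passes* if
$$\|Y(p_j)-Y(k)\|\le(1+2\gamma)\sqrt{c_l}\,|k|\quad\text{for all }k\in\mathcal K_l,\ \ l_0\le l\le j-q. \tag{8}$$
Let $J$ be the largest level that passes. If $J<l_0+2q$, output $Y(p_J)$.

2. Otherwise put $\pi=p_{J-2q}$ and $\sigma_J^2=c_{J-q}2^{q-J}$. The *candidates* are the $k\in\mathcal K_{J-q}\cup\dots\cup\mathcal K_J$ with $\|Y(k)-Y(p_J)\|\le4\sigma_J$. Output $Y(k)$ for a candidate that minimizes
$$S(k)+\mu c_J2^{-J}\mathbf 1\{k\ne p_J\},\qquad S(k)=\|Y(k)-Y(\pi)\|^2+2k^T\pi. \tag{9}$$

Only the $N$ latest block sums and one partial sum are needed at each level. So the rule makes one pass and stores $O(N\log t)$ vectors. It needs neither a horizon nor the minimal loss.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there are design constants and a number $M$ such that the following holds for every model that satisfies Condition R with $\zeta\le1/M$.*

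(i) *On every constant path, the error of the rule is at most $(1+\varepsilon)/t$ for all $t\ge Mb^2m$.*

(ii) *For every $t$, every envelope that satisfies (6), and every path in $\mathcal P(\Delta)$,*

$$\bigl(E\|\hat\theta_t-\theta^*_t\|^2\bigr)^{1/2}\le(1+\varepsilon)\sqrt R+2\Delta_{\lfloor\varepsilon\tau_*\rfloor}. \tag{10}$$

The proof is in Appendix A.4. By (i), the rule belongs to the class of estimators in Theorem 1.

The two theorems match whenever $\Delta_{\lfloor\varepsilon\tau_*\rfloor}$ is small compared with $\sqrt R$. This means that the environment has not moved appreciably during the last small fraction of its own time scale. For other envelopes, Lemma 1(d) bounds the error by $(5+\varepsilon)^2R$, and we do not claim the sharp constant.

### 3.2 Sudden Change

Suppose that the environment has been constant during the last $s$ examples and was arbitrary before. This is the envelope with $\Delta_i=0$ for $i<s$ and $\Delta_i=\infty$ otherwise. Then $B=1/s$, $H(a)=a/s$ and $\tau_*\le2s$. The last term of (10) vanishes, and Equation (4) gives the following.

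**Corollary 3.** *Under Condition R and (6), the optimal error for this envelope among learners that are efficient in a stationary environment is*

$$R=\max(1,a_*)/s,$$

*up to the factors in Theorems 1 and 2. Moreover:*

- *$R=1/s$ if and only if $t\le s\,(e/2)^{m/2}$.*
- *If $m\to\infty$ and $m^{-1}\log(t/s)\to\rho$, then $sR\to\max\{1,\psi^{-1}(\rho)\}$.*
- *If $m$ is fixed and $t/s\to\infty$, then $R\sim2\log(t/s)/(ms)$.*

For large $m$, on-line learning therefore remains as effective as batch learning even when the batch learner is told the time of the change. This lasts up to a definite critical age. Beyond it, the loss grows with age for every learner that anneals efficiently.

### 3.3 Gradual Change

Let $\Delta_i=vi^\beta$ with fixed $0<\beta\le1$. Put

$$n=v^{-2/(2\beta+1)},\qquad r=\frac{2\beta}{2\beta+1},\qquad a_\beta=r(1-r)^{(1-r)/r}.$$

**Corollary 4.** *As $n\to\infty$ and $t/n\to\infty$,*

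$$B\sim\frac1n\left\{\frac{(\beta+1)(2\beta+1)}{2\beta^2}\,a_\beta\right\}^{r},\qquad \frac RB\sim\max\left\{1,\Bigl(\frac{a_*}{a_\beta}\Bigr)^{r}\right\},$$

*and $\Delta_{\lfloor\varepsilon\tau_*\rfloor}=O(\varepsilon^\beta\sqrt R)$. So Theorems 1 and 2 match under Condition R and (6). If also $m\to\infty$ and $m^{-1}\log(t/n)\to\rho$, then $R/B\to1$ exactly when $\rho\le\psi(a_\beta)$.*

For drift of bounded speed, $\beta=1$, we have $a_1=2/(3\sqrt3)$. The critical age is then about $n\,e^{0.0296m}$. For fixed $m$ the ratio $R/B$ grows like $(\log(t/n))^r$, which is the logarithmic price known from [12, 13].

## 4 Conclusion

We have found what annealing costs a learner in a changing environment. The optimal error is $\max\{B,H(a_*)\}$, where the hidden energy $a_*$ is set by the age and the number of parameters through Equation (4). One rule attains it for sudden changes and for Hölder drift. With many parameters the cost is asymptotically zero for an exponentially long time, and it then sets in at an explicit critical age.

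The results are local. They assume a well-specified model, a known reference point with its Fisher information, and a path that does not react to the learner. The design constants of the rule are very large. We have not shown that the simpler rules of [15, 19], which adapt one scalar rate, reach the same limit.

## A Proofs of Lemmas and Theorems

For any weight vector $w$ we write

$$\theta(w)=\sum_i w_i\theta^*_{t-i},\qquad \xi(w)=\sum_i w_i(y_{t-i}-\theta^*_{t-i}).$$

The function $\psi$ is convex with $\psi(0)=0$. It satisfies $\min(x^2,x)/12\le\psi(x)\le\min(x^2/4,x/2)$.

### A.1 Proof of Lemma 1

Write $f=f^\lambda$, $W=W(\lambda)$ and $F=\sum f_i$. Since $\lambda\le\Delta_i+f_i$, every kernel satisfies

$$\lambda\le\Delta(k)+\sqrt W\,|k|\le\sqrt{1+W}\,\sqrt{\Delta(k)^2+|k|^2}. \tag{11}$$

The kernel $k=f/F$ is nonincreasing, with $\Delta(k)=\lambda-W/F$ and $|k|=\sqrt W/F$. It gives equality in the first inequality. Since $W\le\lambda F$, it has $k_0=\lambda/F\le\lambda^2/W$. This proves (a).

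For (b), choose $\lambda$ with $\sum f_i\Delta_i=\lambda F-W=1$. Then both inequalities in (11) are equalities, and $B=(1+W)/F^2=\lambda/F=k_0$. If no such $\lambda$ exists, all $\Delta_i$ are $0$ or $\infty$. In that case take the uniform kernel on the zeros and let $\lambda\to\infty$.

Part (c) follows from the definitions, the Cauchy–Schwarz inequality and $|k|^2\ge1/t$.

For (d), put $\Lambda=\Lambda(a)$. The ratio $W(\lambda)/\lambda^2$ is nondecreasing, so (a) gives $W(2\Lambda)\ge4a$. Part (b) gives $W(2\Lambda)\ge3$. Hence $W(2\Lambda)\ge1+a$. Each term of $W(2\Lambda)$ is at most $4\Lambda^2$, so at least $(1+a)/(4\Lambda^2)$ terms are positive. □

### A.2 Fluctuation of Weighted Averages

**Lemma 2.** *Assume Condition R, and let $4\zeta\le\kappa\le1$, $c\ge1$ and $\nu=mc$. Let $w\neq0$ satisfy $\max_iw_i^2\le|w|^2/(4b^2\nu)$, and put $X=\|\xi(w)\|^2/|w|^2$. Then:*

(a) *$P\{X\ge(1+\zeta)(1+x)\}\le2e^{-m\psi(x)}$ for $0\le x\le2c-1$.*

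(b) *$EX^p\le C_p$ for every $p\ge1$.*

(c) *$P\{X>1+\kappa c\}\le2e^{-\kappa^2\nu/48}$. For each fixed $v$, $P\{|\langle v,\xi(w)\rangle|>\kappa\sqrt c\,\|v\||w|\}\le2e^{-\kappa^2\nu/4}$.*

(d) *$P\{X<1-\kappa c\}$ is zero if $\kappa c\ge1$, and is at most $C(\zeta+m^{-1/3})/\kappa$ otherwise.*

*Proof.* Let $Z=\xi(w)/|w|$. By independence,

$$Ee^{u^TZ}\le e^{(1+\zeta)|u|^2/2}\qquad\text{for }|u|\le2\sqrt\nu. \tag{12}$$

For (a) we truncate the Gaussian averaging argument of [10]. Let $g\sim N(0,I)$ and $s=x/\{(1+\zeta)(1+x)\}$, and define

$$\Phi(Z)=E_g\bigl[e^{\sqrt s\,g^TZ};\ |g|^2\le2m(1+x)\bigr].$$

By (12), $E\Phi(Z)\le(1+x)^{m/2}$. By symmetry, $\Phi$ is a nondecreasing function of $|Z|$. At $|Z|^2=(1+\zeta)m(1+x)$,

$$\Phi(Z)=e^{mx/2}P_g\{|g+\sqrt sZ|^2\le2m(1+x)\}\ge\tfrac12e^{mx/2},$$

because $E_g|g+\sqrt sZ|^2=m(1+x)$. Markov's inequality gives (a).

By (12), the coordinates of $Z$ have bounded exponential moments. Jensen's inequality then gives (b). The first bound in (c) is (a) with $x=\kappa c/2$. The second is the Chernoff bound from (12).

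For (d), let $s=\max(4\zeta,m^{-1/3})$. Part (a) with $x=s/2$, together with (b), gives

$$E(X-1)_+\le s+Ce^{-ms^2/96}\le C(\zeta+m^{-1/3}).$$

Since $EX\ge1-\zeta$, the same bound holds for $E(1-X)_+$ with a larger $C$. Apply Markov's inequality. □

### A.3 Proof of Theorem 1

We prove the bound $(1-O(\varepsilon))R$ and then rescale $\varepsilon$. Write $a=a_*$, $c=1+a$ and $\nu=\nu_*$.

We use the paths $\theta^*_{t-i}=f_i^\lambda u$ with $\|u\|\le1$ and $\lambda^2\le R/\varepsilon$. They obey the envelope, and by (6) they lie in $\Theta$. Let $P_u$ denote the law of the data.

**Case 1: $a\le\varepsilon$ or $H(a)<B$.** By Lemma 1(c), $R\le(1+\varepsilon)B$ and $a<1$, so $m\ge M/2$. We prove a bound of Pinsker's type [17].

First, some $\lambda\le\lambda_0=\sqrt{B/\varepsilon}$ satisfies $\lambda^2/(1+W(\lambda))\ge(1-\varepsilon)B$. Indeed, Lemma 1(b) gives $W(\lambda_0)\ge1/\varepsilon-1$. For $\lambda\ge\lambda_0$ it follows that

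$$\frac{\lambda^2}{1+W(\lambda)}\le\frac{\lambda_0^2}{W(\lambda_0)}\le\frac1{1-\varepsilon}\cdot\frac{\lambda_0^2}{1+W(\lambda_0)}.$$

Fix such a $\lambda$. Give $u$ the density proportional to $(1-\|u\|^2)_+^p$, with $p=1+\sqrt m$. Then $\|u\|^2$ has the Beta$(m/2,p+1)$ law, and the trace of the Fisher information of the prior is

$$p(m+2p)/(p-1)=m(1+O(m^{-1/2})).$$

The trace of the Fisher information of the data about $u$ is at most $(1+\zeta)mW(\lambda)$. The van Trees inequality [9] states that $E|\hat u-u|^2$ is at least $m^2$ divided by the sum of these two traces. Thus the average error of any estimator of $\theta_t^*=\lambda u$ is at least

$$\frac{\lambda^2}{(1+\zeta)W(\lambda)+1+O(m^{-1/2})}\ge(1-O(\varepsilon))B .$$

**Case 2: $a>\varepsilon$ and $R=H(a)$.** Put $a'=(1-\varepsilon)a$, $\lambda^2=H(a')$ and $f=f^\lambda$. Then $(1-\varepsilon)R\le\lambda^2\le R$ and $|f|^2=a'$. Let $u$ be uniform on the shell $1-\varepsilon\le\|u\|\le1$.

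Let $A=\{\|\hat\theta_t\|\ge\varepsilon\lambda\}$. By the stationary error bound and Equation (4),

$$P_0(A)\le2\varepsilon^{-2}e^{\nu/M-m\psi(a)}. \tag{13}$$

Set $\kappa=\varepsilon^3/120$ and $\hat U=\sum f_iy_{t-i}/(1+a')$. Under $P_u$ we have $\hat U-u=(\xi(f)-u)/(1+a')$. By (6), Lemma 2 applies to $w=f$. Also $\log(dP_u/dP_0)$ has mean at most $(1+\zeta)ma'/2$ and variance at most $2\nu$.

Chebyshev's inequality and Lemma 2(c) show that the two bounds

$$\log\frac{dP_u}{dP_0}\le\frac{ma'}2+\kappa\nu,\qquad \|\hat U-u\|^2\le\varrho^2:=\frac{1+3\kappa c}{1+a'}$$

hold with $P_u$-probability $1-o(1)$ as $M\to\infty$, uniformly in $u$.

Every ball of radius $\varrho$ has prior mass at most $\varrho^m/\varepsilon$. Change the measure to $P_0$, and integrate over $u$ first. This gives

$$E_uP_u(A)\le o(1)+e^{ma'/2+\kappa\nu}\,\frac{\varrho^m}{\varepsilon}\,P_0(A)\le o(1)+\varepsilon^{-1}e^{m\psi(a')+5\kappa\nu/2}P_0(A).$$

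By convexity, $m\psi(a)-m\psi(a')\ge\varepsilon m\psi(a)\ge\varepsilon^3\nu/24$. With (13), we obtain $E_uP_u(A)=o(1)$.

Outside $A$ we have $\|\hat\theta_t-\lambda u\|\ge(1-2\varepsilon)\lambda$. So the average error is at least $(1-O(\varepsilon))R$. □

### A.4 Proof of Theorem 2

We take $\varepsilon$ small, prove the bounds with $1+O(\varepsilon)$ for an absolute implied constant, and then rescale $\varepsilon$. Set

$$\gamma=\frac{\varepsilon^4}{25},\qquad \delta=\varepsilon\sqrt\gamma,\qquad \mu=\varepsilon^2\delta,\qquad N=\Bigl\lceil\frac8{\delta\varepsilon^2}\Bigr\rceil,$$

and choose $q$ with

$$2^q\ge16(q+1)(N+1)/\gamma^2. \tag{14}$$

After these we choose, in order, a small $\kappa\le\gamma$, a large $M_0\ge2q$, and a large $M$. Constants $C$ may depend on the quantities up to $\kappa$, but not on $M_0$, $M$, $m$, $b$, $t$ or the path.

Equation (7) and the bounds on $\psi$ give, for $l\le l'\le L$,

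$$\alpha_l/c_l\ge\sqrt\gamma,\qquad mc_l\ge2M_0,\qquad c_{l'}\le c_l\le c_{l'}\{1+(l'-l)/M_0\}. \tag{15}$$

The last bound uses that $\psi(x)/x$ is increasing.

A weight vector that is constant on the cells of level $l$ satisfies $\max w_i^2\le2^{-l}|w|^2$. So for $l\ge l_0$, Lemma 2 applies to it with any $c\le2c_l$. For $k\in\mathcal K_l$ we have

$$2^{-l}/(N+1)\le|k|^2\le2^{-l}.$$

**Step 1: a reference level.** We find a level $h\ge l_0+2q$ such that, with

$$a=\alpha_h,\qquad c=c_h,\qquad \nu=mc,\qquad \Lambda=\Lambda(a),\qquad \tau=c/\Lambda^2,$$

we have

$$\delta\tau/8\le2^h\le\delta\tau. \tag{16}$$

For part (ii), take $\delta\tau_*/4<2^h\le\delta\tau_*/2$. Since $\tau_*\le2t$, we have $h\le L$. By (4),

$$\log(t/\tau_*)=m\psi(a_*)-\log(1+a_*).$$

Inserting this in (7), for large $M_0$ and then large $M$, gives

$$\psi(a_*)\le\psi(a)\le\psi(a_*)+2\gamma(1+a_*).$$

For $0\le s\le1$ and $x\ge0$ we have $\psi(x+s(1+x))-\psi(x)\ge s^2(1+x)/12$. Therefore

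$$a_*\le a\le a_*+\varepsilon^2(1+a_*).$$

If $a\le\varepsilon$, then $\Lambda^2\le(1+\varepsilon)B$. Otherwise $a/a_*\le1+3\varepsilon$. In both cases Lemma 1(c) gives

$$R\le\Lambda^2\le(1+3\varepsilon)R. \tag{17}$$

Hence $\tau_*/2\le\tau\le2\tau_*$, which proves (16).

For part (i), use the envelope $\Delta=0$ and take $\delta t/2<2^h\le\delta t$. Then $\Lambda^2=\max(1,a)/t$ and $t\le\tau\le2t$, so (16) holds. Here $c\le CM_0$.

In both parts $b^2m\Lambda^2\to0$ as $M\to\infty$. By (15) and (16), this implies $h-2q\ge l_0$.

By Lemma 1(d), every kernel supported on the most recent $2^{h+1}$ examples has bias at most $2\Lambda$.

**Step 2: two good kernels.** There are $k^H,k^B\in\mathcal K_h$ with

$$\Delta(k^H)+\sqrt a\,|k^H|\le(1+O(\varepsilon))\Lambda,\qquad \Delta(k^B)^2+|k^B|^2\le(1+O(\varepsilon))\Lambda^2. \tag{18}$$

To see this, let $k$ be nonincreasing with $k_0\le\gamma^{-1/2}/\tau$. Modify it as follows.

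1. On each of the $N$ most recent cells of level $h$, replace $k$ by its minimum there. This removes mass at most $2^{h+1}k_0\le2\varepsilon$.
2. Spread any mass beyond these cells uniformly over them. This does not increase $\Delta(k)$, and it adds at most $(N2^h)^{-1/2}\le\varepsilon\Lambda/\sqrt c$ to $|k|$.
3. Round the cell masses down to multiples of $N^{-2}$, and normalize. The normalizing factor is $1+O(\varepsilon)$.

The kernel of Lemma 1(a) has $k_0\le\Lambda^2/a\le\gamma^{-1/2}/\tau$, and it yields $k^H$. If $a\ge1$, take $k^B=k^H$. If $a<1$, the kernel of Lemma 1(b) has $k_0\le2/\tau$, and it yields $k^B$.

**Step 3: false alarms.** Let $j\le h$, $l_0\le l\le j-q$ and $k\in\mathcal K_l$. By (14) and (16),

$$|p_j|\le\gamma|k|/4,\qquad \|\theta(p_j)-\theta(k)\|\le4\Lambda\le\gamma\sqrt{c_l}\,|k|.$$

So (8) can fail only if $\|\xi(p_j-k)\|^2\ge(1+\zeta)c_l|p_j-k|^2$. By Lemma 2(a), this has probability at most $2e^{-m\psi(\alpha_l)}$. Summing over $k$ and $l$ gives

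$$P\{j\text{ fails}\}\le Ce^{-\nu/C}\,2^{-(1+\gamma)(h-j)}. \tag{19}$$

Write $e=\|\hat\theta_t-\theta^*_t\|$ for the realized distance. We claim that

$$Ee^{2+\gamma}\le C\Lambda^{2+\gamma}. \tag{20}$$

Levels below $l_0+q$ always pass, so $J\ge l_0$. If $J=j<h$, then level $j+1$ fails. Also, by (15) and (16),

$$e\le\|\xi(p_j)\|+C\Lambda\{(1+h-j)2^{h-j}\}^{1/2}.$$

Use Lemma 2(b), the bound (19), and Hölder's inequality with a sufficiently high moment. We get

$$E[e^{2+\gamma};J=j]\le C\Lambda^{2+\gamma}\{(1+h-j)2^{h-j}\}^{1+\gamma/2}\,2^{-(1+3\gamma/4)(h-j)},$$

which is summable over $j<h$.

If $J\ge h$, apply (8) with $k=p_l$, where $l=\min(J-q,h)$. Together with the restriction on candidates, this gives

$$e\le C\Lambda+\max_{h-q\le l\le h}\|\xi(p_l)\|.$$

Lemma 2(b) now proves (20).

**Step 4: a typical event.** Call a non-random pair $(v,w)$ *typical* if

$$\bigl|\,\|v+\xi(w)\|^2-\|v\|^2-|w|^2\bigr|\le\kappa\|v\|^2+2\kappa c|w|^2. \tag{21}$$

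This holds when none of the events in Lemma 2(c) and (d) occurs. Let $\mathcal G$ be the event on which $J\ge h$ and the following hold. All levels are understood to be at most $L$.

- The pairs $(\theta(k)-\theta(p_l),\,k)$ and $(\theta(k)-\theta(p_l),\,k-p_l)$ are typical, for $h-2q\le l\le h$ and for all $k$ in $\mathcal K_{h-q},\dots,\mathcal K_{h+2q}$.
- The pair $(\theta(k^B)-\theta^*_t,\,k^B)$ and the pairs $(0,p_l)$, $h-q\le l\le h$, are typical.
- For every $j\ge h+q$, the pair $(\theta(k^H)-\theta(p_j),\,k^H)$ is typical, and $\|\xi(p_j)\|\le\gamma\sqrt c\,|k^H|$.

These pairs involve at most $C$ vectors $w$. They involve at most $C\nu$ vectors $v$, because $L-h\le\nu$ by (7).

For the last requirement, apply Lemma 2(a) to $p_j$ with $1+x=4c(j-h+1)$. The lemma applies, with $(1+x)/2$ in place of $c$, because $2^j\ge8b^2mc(j-h+1)$. Except with probability $2e^{-\nu(j-h+1)/2}$,

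$$\|\xi(p_j)\|^2\le8c(j-h+1)2^{-j}\le\gamma^2c|k^H|^2,$$

where the second inequality is (14). With (19), we conclude that

$$P(\mathcal G^c)\le C\nu e^{-\nu/C}+C\,\mathbf 1\{c<1/\kappa\}\,(\zeta+\nu^{-1/3}). \tag{22}$$

Recall that $\nu\ge\max(c,2M_0)$. By (20), (22) and Hölder's inequality, for large $M_0$ and $M$,

$$E[e^2;\mathcal G^c]\le C\Lambda^2P(\mathcal G^c)^{\gamma/3}\le\varepsilon\Lambda^2/c. \tag{23}$$

**Step 5: a long average that passes is accurate.** On $\mathcal G$, suppose that $J\ge h+q$. Put $k=k^H$ and $v=\theta(k)-\theta(p_J)$. By (8) and the bound on $\xi(p_J)$,

$$\|v+\xi(k)\|\le(1+3\gamma)\sqrt c\,|k|.$$

By (21) and (15), this implies

$$(1-\kappa)\|v\|^2\le(a+10\gamma c)|k|^2\le(1+10\sqrt\gamma)\,a|k|^2 .$$

Consequently, by (18),

$$\|Y(p_J)-\theta^*_t\|\le\Delta(k)+\|v\|+\gamma\sqrt c\,|k|\le(1+O(\varepsilon))\Lambda. \tag{24}$$

If $J>h+2q$, then $4\sigma_J\le\varepsilon\Lambda$ by (14) and (16). Every candidate is then accurate, and $e\le(1+O(\varepsilon))\Lambda$.

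**Step 6: the remaining levels.** On $\mathcal G$, suppose that $h\le J\le h+2q$. We first find a candidate $k'$ with

$$\|Y(k')-\theta^*_t\|\le(1+O(\varepsilon))\Lambda. \tag{25}$$

If $J\ge h+q$, take $k'=p_J$ and use (24).

Otherwise take $k'=k^B$, which lies in one of the levels $J-q,\dots,J$. For small $\kappa$, it satisfies (25) by (18) and (21). To check that it is a candidate, note that $\Lambda\le\sqrt\delta\,\sigma_J$ and $\|\xi(p_{J-q})\|\le\sqrt2\,\sigma_J$. Pass from $Y(k^B)$ through $\theta_t^*$, $\theta(p_{J-q})$ and $Y(p_{J-q})$ to $Y(p_J)$. This gives

$$\|Y(k^B)-Y(p_J)\|\le2\Lambda+2\Lambda+\sqrt2\,\sigma_J+(1+2\gamma)\sigma_J\le4\sigma_J .$$

For a candidate $k$, define

$$V(k)=\|\theta(k)-\theta(\pi)\|^2+|k|^2,\qquad T(k)=\|Y(k)-\theta(\pi)\|^2.$$

The weight vectors $k$ and $k-\pi$ satisfy $c|w|^2\le C_0\Lambda^2$, where $C_0$ does not depend on $\kappa$. So (21) shows that each of $S(k)-|\pi|^2$ and $T(k)$ differs from $V(k)$ by at most

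$$\kappa V(k)+2\kappa C_0\Lambda^2. \tag{26}$$

The penalty in (9) is at most $\mu c2^{-h}\le8\varepsilon^2\Lambda^2$, and $T(k')\le16\Lambda^2$. For small $\kappa$, the selected kernel $\hat k$ therefore satisfies

$$T(\hat k)\le T(k')+9\varepsilon^2\Lambda^2.$$

By the triangle inequality and (25),

$$e\le(1+O(\varepsilon))\Lambda+2\|\theta(\pi)-\theta^*_t\|. \tag{27}$$

In part (ii), $\pi$ is supported on fewer than $2^{h+1}\le\varepsilon\tau_*$ recent examples. The last term of (27) is thus at most $2\Delta_{\lfloor\varepsilon\tau_*\rfloor}$. Steps 5 and 6, together with (17) and (23), prove (10).

**Step 7: a constant path.** Here $h\le L\le h+q$ and all biases vanish. The argument for (19) shows that level $L$ fails with probability at most $Ce^{-\nu/C}$. So we may add the requirement $J=L$ to $\mathcal G$ without affecting (23).

On this event $V(k)=|k|^2\ge1/t=V(p_L)$, and $V(k)\le C_0\Lambda^2$ for every candidate. By (26),

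$$S(k)-S(p_L)\ge-6\kappa C_0\Lambda^2.$$

The penalty for $k\ne p_L$ is $\mu c_L2^{-L}\ge\mu\Lambda^2/2$. For small $\kappa$, the rule therefore selects $p_L$, the uniform kernel on all $t$ examples.

Condition R gives $E\|\xi(p_L)\|^2\le(1+\zeta)/t$. Since $\Lambda^2/c\le1/t$, the bound (23) yields $Ee^2\le(1+\zeta+\varepsilon)/t$. This proves (i). □

### A.5 Proof of Corollary 4

Suppose that the width $(\lambda/v)^{1/\beta}$ tends to infinity and is at most $t$. A Riemann sum gives

$$W(\lambda)\sim\lambda^{2+1/\beta}v^{-1/\beta}\int_0^1(1-x^\beta)^2\,dx=\frac{2\beta^2}{(\beta+1)(2\beta+1)}\,\lambda^{2+1/\beta}v^{-1/\beta}.$$

Put $K=\{(\beta+1)(2\beta+1)/(2\beta^2)\}^r$. By Lemma 1(a), $H(a)\sim Ka^r/n$, uniformly for $a$ bounded away from zero with $a^{1-r}=o(t/n)$.

By Lemma 1, $B=\sup_aH(a)/(1+a)$. Since $H$ increases and $H(a)/a$ decreases, very small and very large $a$ do not affect the limit. Hence

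$$B\sim Kr^r(1-r)^{1-r}/n=Ka_\beta^r/n .$$

The bound $B\le R\le(1+a_*)B$ and Equation (4) give

$$m\psi(a_*)=\log(t/n)+O(\log(2+a_*)).$$

So $a_*=O(\log(t/n))$, and the formula for $R/B$ follows. The same equation gives $\psi(a_*)\to\rho$ when $m\to\infty$ and $m^{-1}\log(t/n)\to\rho$.

Finally, $R\asymp(1+a_*)^r/n$ and $\tau_*\asymp n(1+a_*)^{1-r}$. Thus $v\tau_*^\beta\asymp\sqrt R$, which gives the bound on $\Delta_{\lfloor\varepsilon\tau_*\rfloor}$. □
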